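# Invisible level repulsion in mixed Wigner surmises

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which mixed Wigner surmises have exactly the gap-ratio distribution of independent Gaussian levels. The blocks share one Gaussian weight, but their number, sizes and real Dyson indices are arbitrary. We find that repulsion is invisible in only two cases: one GUE pair among any number of independent levels, and one GSE pair with a single independent level. Apart from these cases, the joint distribution of the gap ratios determines every block size and every index. For circular ensembles and their bulk limits there are no exceptions, since any superposition containing a repulsive block has a mean gap ratio strictly above the Poisson value $2\ln2-1$.

## I. Introduction

Level repulsion is the standard spectral signature of quantum chaos [1], while the levels of integrable systems typically look independent [2]. A convenient way to tell the two apart is the gap ratio of Oganesyan and Huse [3],

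$$r_n=\frac{\lambda_{n+1}-\lambda_n}{\lambda_n-\lambda_{n-1}},\qquad \tilde r_n=\min(r_n,1/r_n).$$

Atas *et al.* computed its distribution for small Gaussian matrices [4,5], as well as the joint distribution of all ratios of a single matrix [5].

An unresolved symmetry weakens this signature, because levels from different blocks do not repel. Fremling [6] modeled the situation by products of Wigner surmises and computed the ratio distributions $P^{\vec N}_{\vec\beta}(r)$ for up to four levels. Giraud *et al.* [7] expressed the ratio distribution of large superposed spectra through the statistics of one block, and evaluated it with a three-level approximation. Methods for counting blocks from higher-order ratios have been developed and tested numerically in Refs. [8,9].

The formulas of Ref. [6] contain two curious coincidences. One is noted there: a GUE pair and a GSE pair, each mixed with one independent level, have the same distribution, $P^{2,1}_{2,0}=P^{2,1}_{4,0}$. This common distribution is in fact that of three independent levels. The other passes without comment: the expressions for $P^{2,2}_{0,2}$ and $P^4_0$ are identical. In these cases the repulsion leaves no trace at all, and we ask how often this happens.

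By a *mixture* we mean $N\ge3$ levels, divided into blocks $\Lambda_\alpha$ of sizes $N_\alpha$ with real indices $\beta_\alpha\geq0$, and with density proportional to

$$e^{-\sum_i\lambda_i^2}\prod_\alpha\ \prod_{i<j\in\Lambda_\alpha}|\lambda_i-\lambda_j|^{\beta_\alpha}.\tag{1}$$

A block of size one is a *free level*, and its index is immaterial. A block with index zero is counted as a collection of free levels. A block of size two is a *pair*. As in Ref. [6], $P(r)$ is the distribution averaged over the $N-2$ ratios, and $P_0^N$ is that of $N$ free levels.

**Result 1.** *A mixture of $N$ levels satisfies $P=P_0^{N'}$ for some $N'\geq 3$ if and only if $N'=N$ and the mixture is listed in Table I.*

| Number of levels | Mixture | Instance in Ref. [6] |
|---|---|---|
| any $N\ge3$ | $N$ free levels | $P_0^4$ |
| any $N\ge3$ | one pair with $\beta=2$, and $N-2$ free levels | $P^{2,1}_{2,0}$, $P^{2,2}_{0,2}$ |
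| $N=3$ | one pair with $\beta=4$, and one free level | $P^{2,1}_{4,0}$ |

*Table I. All mixtures with the gap-ratio distribution of independent Gaussian levels.*

**Result 2.** *Two different mixtures of $N$ levels have the same joint distribution of their $N-2$ ratios if and only if both are listed in Table I.*

The last result concerns spectra of constant density. We write $\mathrm{Sine}_\beta$ for the bulk limit of the Gaussian $\beta$-ensemble [10], with $\beta=0$ meaning the Poisson process. A block is *repulsive* if it has $\beta>0$ and more than one level.

**Result 3.** *Superpose finitely many independent circular $\beta$-ensembles of any sizes and indices, with at least two levels in all, or finitely many independent $\mathrm{Sine}_\beta$ processes of any densities and indices. The ratio at a typical level satisfies*

$$\Pr(\tilde r\le r)\le\frac{2r}{1+r},\qquad 0<r<1,$$

*where the right-hand side is the Poisson value. If some block is repulsive, then $\langle\tilde r\rangle>2\ln2-1$. For $m$ copies of one repulsive block, the excess $\delta_m=\langle\tilde r\rangle-(2\ln2-1)$ is strictly decreasing and completely monotone in $m$.*

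We know of no earlier classification of the kind in Results 1 and 2. Result 3 proves, for the exact distributions, a pattern visible in the approximate values tabulated in Ref. [7]. Its proof combines the product formula of Ref. [7] with the log-concavity of $\beta$-ensembles, which Johnston [11] recently applied to single gaps.

The main difficulty is Result 1, because $P(r)$ is only an averaged one-dimensional marginal. We continue it to complex $r$, where its singularities turn out to be governed by a maximum-cut problem, and we exclude cancellations between optimal cuts by an arithmetic argument.

Section II sets up the notation and explains Table I. Section III describes the singularities and compares them with known formulas. The three results are proved in Section IV, and the asymptotic analysis is carried out in Appendix A.

## II. The Mixed Wigner Surmise

A *coloring* assigns the $N$ ordered levels to the blocks, with $N_\alpha$ levels going to block $\alpha$. Let $W(x)$ be the double product in (1), summed over all colorings. It is translation invariant and homogeneous of degree $d$. We use the abbreviations

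$$d=\sum_\alpha\beta_\alpha\binom{N_\alpha}{2},\qquad s=\frac{d+N-1}{2},\qquad M=N-1,\qquad Q(x)=\sum_{i<j}(x_i-x_j)^2.$$

Free levels are formally given the index 1, which affects no formula.

It is convenient to replace $r$ by $u=1/(1+r)$, the relative position of a level between its neighbors. Its density is $f(u)=u^{-2}P(1/u-1)$. Consider the level that has $p\ge1$ levels to its left and $q\ge1$ to its right, where $p+q=M$. Write $\lambda_i=y+tx_i$ with

$$x=(-a_{p-1},\dots,-a_1,\,0,\,u,\,1,\,1+b_1,\dots,1+b_{q-1}).\tag{2}$$

Here $0<a_1<a_2<\cdots$ and $0<b_1<b_2<\cdots$, and we set $\xi=(a,b)$.

The Jacobian is $t^{N-2}$. The integral over $y$ gives a constant times $e^{-t^2Q/N}$, and the integral over $t$ then gives a constant times $Q^{-s}$. Hence $x$ has density proportional to $WQ^{-s}$, which for one block is Eq. (54) of Ref. [5]. It follows that

$$f(u)=C\sum_{q=1}^{N-2}f_q(u),\qquad f_q(u)=\int W(x)\,Q(x)^{-s}\,d\xi,\tag{3}$$

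with $C>0$. The integrand is $O\big((1+|\xi|)^{-(N-1)}\big)$ in $N-3$ variables.

The vector $x$ and the list of all ratios determine each other. Two mixtures of $N$ levels therefore have the same joint ratio distribution exactly when

$$W=c\,Q^{e}\,W',\qquad e=(d-d')/2,\tag{4}$$

for some constant $c>0$.

### A. The invisible mixtures

For one pair among free levels we have $W\propto\sum_{i<j}|x_i-x_j|^\beta$. When $\beta=2$ this sum is $Q$. When $\beta=4$ and $N=3$ it is $Q^2/2$, by the classical identity $a^4+b^4+(a+b)^4=2(a^2+ab+b^2)^2$. Together with (4), this proves the "if" parts of Results 1 and 2.

For $N=3$ and any $\beta>0$, one pair and one free level give $f\propto F_\beta(u)/(1-u+u^2)$, where

$$F_\beta(u)=\frac{1+u^\beta+(1-u)^\beta}{(1-u+u^2)^{\beta/2}}=2+u^\beta[1+O(u)]+\frac{\beta(\beta-4)}4u^2+O(u^3).\tag{5}$$

Suppose that $F_\beta\propto F_{\beta'}$ with $\beta>\beta'>0$. If $\beta'<2$, the term $u^{\beta'}$ is unmatched. If $\beta'>2$, the $u^2$ terms require $\beta+\beta'=4$, which is impossible. So $\beta'=2$, and the $u^2$ terms give $\beta=4$. Since $F_2\equiv2$, we also see that $F_\beta$ is constant only for $\beta=2,4$.

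## III. Singularities and Comparison to Known Surmises

A *splitting* selects a block $\mu$ to supply the middle level in (2). It also places $p_\alpha$ levels of each block on the left and $q_\alpha$ on the right, with $p_\alpha+q_\alpha=N_\alpha-\delta_{\alpha\mu}$ and $\sum_\alpha q_\alpha=q$. Define

$$L=\sum_\alpha\beta_\alpha\binom{p_\alpha}2,\qquad R=\sum_\alpha\beta_\alpha\binom{q_\alpha}2,\qquad T_\alpha=\beta_\alpha(N_\alpha-1).$$

The *cut* of the splitting is the total exponent of the repulsion between the three groups,

$$d-L-R=T_\mu+\sum_\alpha\beta_\alpha p_\alpha q_\alpha.\tag{6}$$

Let $c_q$ be the largest cut for a given $q$, and call the splittings that attain it *optimal*.

Next we introduce an ellipse and $N-2$ points on its boundary,

$$\mathcal E_N=\{u\in\mathbb C:(\operatorname{Im}u)^2<N\operatorname{Re}u\,(1-\operatorname{Re}u)\},\qquad u_q=\frac{q+i\sqrt{Npq}}{M}.$$

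To each point we attach an exponent and an amplitude,

$$\sigma_q=\frac{N-5}2+\frac d2-c_q,\tag{7}$$

$$K_q=\sum_{\text{optimal}}u_q^{\beta_\mu p_\mu}(1-u_q)^{\beta_\mu q_\mu}A^{-L}B^{-R}\prod_\alpha\ell_\alpha(p_\alpha)\ell_\alpha(q_\alpha).\tag{8}$$

Here $A=2(q+u_q)$, $B=2(p+1-u_q)$, and

$$\ell_\alpha(n)=\int_{0<y_1<\dots<y_n}e^{-\sum_i y_i}\prod_{i<j}(y_j-y_i)^{\beta_\alpha}\,dy.$$

We only need that $\ell_\alpha(n)>0$ and $\ell_\alpha(0)=\ell_\alpha(1)=1$.

**Lemma 1.** *If all indices are integers, $f$ continues holomorphically to $\mathcal E_N$, and across every boundary point other than the $u_q$ and $\bar u_q$. For each integer $k\ge0$ with $k>\sigma_q$ there is a constant $C_{q,k}\neq0$ such that*

$$\lim_{\tau\downarrow0}\tau^{k-\sigma_q}\frac{d^k}{d\tau^k}f(u_q-i\tau)=C_{q,k}K_q.\tag{9}$$

The proof is in Appendix A. Whenever $K_q\ne0$, the point $u_q$ is a true singularity, and $\sigma_q$ can be read off from $f$.

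For $N=4$, the points $u_1$ and $u_2$ correspond to roots of $3r^2+4r+4$ and $4r^2+4r+3$. These quadratics occur in the denominators of the four-level formulas of Refs. [5,6]. Table II compares their powers with (7).

| Surmise | $d$ | $c_1$ | $-\sigma_1$ | Published power for $\beta=1,2,\dots$ |
|---|---|---|---|---|
| $P^4_\beta$ | $6\beta$ | $5\beta$ | $2\beta+\frac12$ | $\frac52,\ \frac92$ |
| $P^{3,1}_{\beta,0}$ | $3\beta$ | $3\beta$ | $\frac{3\beta+1}2$ | $2,\ \frac72,\ 5$ |
| $P^{2,2}_{\beta,\beta}$ | $2\beta$ | $2\beta$ | $\beta+\frac12$ | $\frac32,\ \frac52,\ \frac72,\ \frac92$ |
| $P^{2,2}_{0,\beta}$ | $\beta$ | $\beta$ | $\frac{\beta+1}2$ | $1,\ \frac12{}^{*},\ 2,\ \frac52$ |

*Table II. Predicted and published exponents. The starred entry is the invisible GUE pair, for which $K_1=0$.*

## IV. Analytical Results

### A. Non-integer indices

We first show that $f$ is not analytic at $u=0$ if some index is not an integer. Let $\beta_*$ be the smallest such index, and set $k=\lceil\beta_*\rceil$.

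Consider one coloring in (3), and let $\beta$ be the index of the middle level. The factors of its weight that depend on $u$ are among

$$u^\beta,\qquad (u+a_i)^\beta,\qquad (1-u)^\beta,\qquad (1+b_j-u)^\beta.$$

If $\beta$ is not an integer and $u^\beta$ is present, take that factor outside the integral. For $0\le u\le\frac12$, the remaining integrand and its first $k$ derivatives in $u$ are bounded by a constant times

$$(1+|\xi|)^{-(N-1)}\prod_i\big(1+a_i^{\beta_*-k}\big).$$

This is integrable because $\beta_*-k>-1$. The remaining integral is thus $C^k$ on $[0,\frac12]$, and it is positive at $u=0$.

At least one coloring has the prefactor $u^{\beta_*}$. Therefore

$$f(u)=(\text{polynomial of degree}<k)+c\,u^{\beta_*}+o(u^{\beta_*}),\qquad c>0,\tag{10}$$

as claimed.

### B. Integer indices

**Lemma 2.** *Take a mixture with integer indices that is not in Table I and is not a single pair with a single free level. Then some $q\in\{1,\dots,N-2\}$ has $K_q\neq0$ together with $c_q>d/2$ or $c_q>c_1$.*

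The proof occupies this subsection.

*a. One pair and $N-2\geq2$ free levels.* For $q=1$ the optimal splittings are those that separate the two levels of the pair. So $c_1=d$ and

$$K_1=(M-1)(1+u_1^\beta)+(1-u_1)^\beta.$$

We have $u_1=e^{i\phi}$ with $\cos\phi=1/M$, and hence

$$e^{-i\beta\phi/2}K_1=2(M-1)\cos\frac{\beta\phi}2+\Big(-2i\sin\frac\phi2\Big)^\beta.$$

For odd $\beta$ the imaginary part is nonzero. For $\beta=2j$, the equation $K_1=0$ reads

$$M^j\cos j\phi=(2-2M)^{j-1}.$$

By the Chebyshev expansion, the left-hand side is an integer polynomial in $M$ whose value at $M=1$ is $1$. It is therefore congruent to $1$ modulo $M-1$. For $j\ge2$ the right-hand side is divisible by $M-1\ge2$. Thus $K_1=0$ forces $\beta=2$.

*b. Finding optimal splittings.* For the other mixtures, give block $\alpha$ the *weights*

$$\beta_\alpha(N_\alpha+1-2j),\qquad j=1,\dots,N_\alpha.$$

The largest is $T_\alpha$, and the first $j$ sum to $\beta_\alpha j(N_\alpha-j)$. List the weights of all blocks as $w_1\ge\dots\ge w_N$. Exactly $h=\sum_\alpha\lfloor N_\alpha/2\rfloor$ of them are positive.

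Fix $\theta\in\{\frac12,\frac32,\dots\}$. We maximize the *score*, defined as the cut minus $\theta q$, over all splittings with $0\le q\le M$. Let $\hat q_\alpha$ be the number of weights of block $\alpha$ that exceed $\theta$. Set $\hat p_\alpha=N_\alpha-\hat q_\alpha$ and $\hat q=\sum_\alpha\hat q_\alpha\le N/2$.

By (6), raising $q_\alpha$ from $j-1$ to $j$ changes the score by $\beta_\alpha(N_\alpha+1-2j)-\theta$ when $\alpha\ne\mu$. A maximizer thus has $q_\alpha=\hat q_\alpha$ for these blocks. For $\alpha=\mu$ the change is $\beta_\mu(N_\mu-2j)-\theta$, so $q_\mu$ equals $\hat q_\mu$ or $\hat q_\mu-1$.

Every maximizer therefore arises from the two-sided arrangement $(\hat p_\alpha,\hat q_\alpha)$ by moving one level to the middle. There are two kinds of move:

- A move from the left gains $\beta_\mu(\hat p_\mu-1)=T_\mu-\beta_\mu\hat q_\mu$ and gives $q=\hat q$.
- A move from the right requires $\hat q_\mu\geq1$, gains $\beta_\mu(\hat q_\mu-1)+\theta$, and gives $q=\hat q-1$.

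The first gain is an integer and the second is not, so the best moves all come from the same side. They share one value of $q$, and they are exactly the optimal splittings for that $q$.

Since their gains agree, the best moves also share $L$ and $R$. Up to a nonzero common factor, (8) becomes a sum over the best moves,

$$\sum_\mu\frac{\ell_\mu(\hat p_\mu-1)}{\ell_\mu(\hat p_\mu)}(1-u_q)^{T_\mu}\quad\text{(left)},\qquad\sum_\mu\frac{\ell_\mu(\hat q_\mu-1)}{\ell_\mu(\hat q_\mu)}\,u_q^{T_\mu}\quad\text{(right)}.\tag{11}$$

*c. Two exponents.* Suppose that a sum of powers of $z\ne0$, with positive coefficients and at most two distinct integer exponents, vanishes. Then $z/\bar z$ is a root of unity, so $4\cos^2\arg z=2+z/\bar z+\bar z/z$ is an algebraic integer. This is the argument behind Niven's theorem [12]. In our case

$$4\cos^2\arg(1-u_q)=\frac{4p}{M(q+1)},\qquad 4\cos^2\arg u_q=\frac{4q}{M(p+1)}.\tag{12}$$

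These numbers are positive and rational. When the relevant one is less than $1$, a sum (11) with at most two distinct exponents cannot vanish.

*d. The remaining mixtures with $h\le2$.* Take $\theta=\frac12$, so that $\hat q_\alpha=\lfloor N_\alpha/2\rfloor$. Moving a free level gains nothing and is never best.

If $h=1$, the only repulsive block has size three. The unique best move is then from the left, and $q=1$.

If $h=2$, then $N\ge4$, $q\in\{1,2\}$, and (11) has at most two terms. Two best moves from the left must have equal positive gains. They come from two blocks of size three with the same index, so the two terms are equal. For moves from the right we have $q=1$, and the second number in (12) is $4/M^2<1$.

Thus $K_q\neq0$ in every case. Moving a level to the middle never lowers the cut, so

$$c_q\ge\sum_\alpha\beta_\alpha\lfloor N_\alpha^2/4\rfloor>d/2.$$

*e. Mixtures with $h\ge3$.* Take $\theta=w_3-\frac12$. Then $\hat q\ge3$, so $2\le q\le N-2$. Maximality of the score gives $c_q\ge c_1+\theta(q-1)>c_1$. It remains to show that $K_q\ne0$. Note that at most two blocks have $T_\alpha>w_3$.

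Suppose that the best moves are from the left, so that $q\ge3$. A move from the right is available and gains at least $\theta$. Each best move therefore has $T_\mu-\beta_\mu\hat q_\mu\ge w_3$. This implies $\hat q_\mu\ge1$, and hence $T_\mu>w_3$. So (11) has at most two terms, and they cannot cancel because $4p/[M(q+1)]<1$.

Suppose instead that the best moves are from the right. Then $p>q\ge2$, so $4q/[M(p+1)]<1$, and we may assume that (11) has at least three distinct exponents. Each exponent is a weight no smaller than $w_3$. The exponents must then be $w_1>w_2>w_3$, with the first two occurring once each.

A block with $T_\mu=w_3$ has $\hat q_\mu=1$, so the common gain is $\theta$. All the best moves consequently have $\hat q_\mu=1$, and all coefficients in (11) equal $1$. The sum is

$$u_q^{w_1}+u_q^{w_2}+j\,u_q^{w_3}$$

for some positive integer $j$. If it vanished, $u_q$ would be an algebraic integer. This is impossible, since $u_q+\bar u_q=2q/M$ is a rational number strictly between $0$ and $1$. Lemma 2 follows. ∎

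### C. Proof of Result 1

For $N'$ free levels, every splitting is optimal and contributes $1$ to (8). By Lemma 1, the corresponding density is holomorphic in $\mathcal E_{N'}$ and at $u=0$. At each of its points $u_q$ it has a singularity with exponent exactly $(N'-5)/2$.

Suppose that a mixture of $N$ levels has this density. By (10), its indices are integers. We will use that the non-real boundary points of $\mathcal E_n$ lie inside $\mathcal E_{n'}$ whenever $n<n'$.

If the mixture is in Table I, its distribution is $P_0^N$, and the positions of the singularities give $N'=N$.

Next let it be one pair with one free level. By (5), $f^2$ is a nonzero rational function that vanishes at infinity. It must have a pole, and this can only be at $u_1$ or $\bar u_1$, on the boundary of $\mathcal E_3$. Hence $N'=3$ and $F_\beta$ is constant, so $\beta$ is $2$ or $4$.

In all other cases Lemma 2 supplies a $q$ with $K_q\ne0$. The common density is then holomorphic in both $\mathcal E_N$ and $\mathcal E_{N'}$, and it has a non-real singularity on each boundary. So $N'=N$. Comparing exponents at $u_q$ gives $c_q=d/2$, and Lemma 2 leaves only $c_1<d/2$.

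This means that $\sigma_1>(N-5)/2$. Whatever the value of $K_1$, Eq. (9) now gives

$$\tau^{k-(N-5)/2}\frac{d^k}{d\tau^k}f(u_1-i\tau)\longrightarrow0$$

for large $k$. For free levels this limit is nonzero, which is a contradiction. ∎

### D. Proof of Result 2

The indices are again arbitrary real numbers. Assume (4) with $e\ge0$. If one mixture has only free levels, Result 1 applies, so let both have a repulsive block.

*a. Two clusters.* For $1\le q\le N-1$, place $N-q$ levels at $\epsilon y_i$ and $q$ levels at $1+\epsilon z_j$. As $\epsilon\downarrow0$, we have $Q\to q(N-q)$. All terms of $W$ are positive, and the largest value of $\sum_\alpha\beta_\alpha q_\alpha(N_\alpha-q_\alpha)$ is $w_1+\dots+w_q$. So $W$ is of exact order $\epsilon^{d-w_1-\dots-w_q}$, and (4) gives

$$w_1-w_1'=2e,\qquad w_i=w_i'\quad(2\le i\le N-1).\tag{13}$$

In particular $h=h'$.

For $q=h$ the maximum is attained only by $q_\alpha=\lfloor N_\alpha/2\rfloor$. The leading coefficient of $W$ then factorizes as $W_+(y)W_-(z)$. Here $W_+$ and $W_-$ belong to the *half mixtures*, which have the original indices and the block sizes $\lceil N_\alpha/2\rceil$ and $\lfloor N_\alpha/2\rfloor$. Hence $W_\pm\propto W_\pm'$.

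*b. Equal degrees.* We show by induction on the number of levels, now also allowing one or two, that $W\propto W'$ forces the mixtures to be equal. This is clear when $d=0$. Otherwise the half mixtures agree by induction.

The conditions $\lceil N_\alpha/2\rceil\ge j$ and $\lfloor N_\alpha/2\rfloor\ge j$ mean $N_\alpha\ge2j-1$ and $N_\alpha\ge2j$. Using them for all $j\ge2$ and each index, we see that the blocks of size at least three agree. The remaining positive weights are the indices of the pairs, and these agree by (13). The numbers of free levels then agree as well.

*c. Unequal degrees.* Let $e>0$. The half mixtures still agree by step *b*, and so do the blocks of size at least three. By (13), the mixtures differ only in the index of one pair, which is $w_1$ in the first and $w_1'<w_1$ in the second. Let $T\le w_1'$ be the largest weight of the other blocks.

If $T=0$, all other levels are free. Evaluating (4) on two collapsed clusters shows that $[q(N-q)]^e$ does not depend on $q$, so $N=3$. Section II A then gives $(w_1,w_1')=(4,2)$, and both mixtures are in Table I.

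If $T>0$, then $N\ge4$. Take $q=1$ in (2) and scale $a$ to zero, so that $Q\to M(1-2u/M+u^2)$. The cut is $T_\mu+T_{\mu'}$ if the levels at $u$ and $1$ come from different blocks $\mu$ and $\mu'$. It is $2T_\mu-\beta_\mu$ if they come from the same block.

The optimal splittings therefore use different blocks with $\{T_\mu,T_{\mu'}\}=\{w_1,T\}$. Exchanging the two levels leaves the left cluster unchanged. So the leading coefficient of $W$ depends on $u$ only through the factor $u^{w_1}+u^T$, and the same holds for $W'$ with $w_1'$. Writing $j=w_1-T$ and $j'=w_1'-T$, we obtain

$$1+u^j=c'\,(1-2u/M+u^2)^e\,(1+u^{j'}),\qquad 0<u<1.$$

If $j'>0$, the limit $u\to0$ gives $c'=1$, and $u\to1$ gives $(2-2/M)^e=1$. This is false for $M\ge3$. If $j'=0$, then $c'=\frac12$, and for small $u$ the left-hand side exceeds $1$ while the right-hand side is below $1$. So $T>0$ cannot occur. ∎

### E. Proof of Result 3

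Let $X$ and $Y$ be the gaps to the left and right of a typical level. On the circle, taken to have length one, this is a uniformly chosen level. On the line we use the Palm distribution. Define

$$H(x,y)=\Pr(X>x,\,Y>y),\qquad U=\frac X{X+Y},\qquad\Phi(v)=\Pr(U\le v).$$

By reflection symmetry, $\Pr(\tilde r\le r)=2\Phi\big(r/(1+r)\big)$ for $r<1$, and

$$\langle\tilde r\rangle-(2\ln2-1)=2\int_0^{1/2}\frac{v-\Phi(v)}{(1-v)^2}\,dv.\tag{14}$$

*a. An identity.* Put $Z_v=\min\big(X/v,\,Y/(1-v)\big)$. The derivative of $\ln Z_v$ is $-1/v$ when $U<v$, and $1/(1-v)$ when $U>v$. Also $\Pr(Z_v>t)=H(vt,(1-v)t)$. Computing the mean of the bounded variable $\ln(Z_{v_2}/Z_{v_1})$ in these two ways gives, for $0<v_1<v_2\le\frac12$,

$$\int_{v_1}^{v_2}\frac{v-\Phi(v)}{v(1-v)}\,dv=\int_0^\infty D(t)\,\frac{dt}t,\tag{15}$$

where

$$D(t)=H(v_2t,(1-v_2)t)-H(v_1t,(1-v_1)t).$$

*b. One block.* We use that log-concavity survives marginalization and weak limits [13]. Seen from a level at $y_0=0$, a circular ensemble of size $n\geq2$ has density proportional to $\prod_{i<j}\sin^\beta\pi(y_j-y_i)$ on $0<y_1<\dots<y_{n-1}<1$. This density is log-concave, so the law of $(X,Y)=(1-y_{n-1},y_1)$ and the function $H$ are log-concave too. They are also symmetric. Hence $H(vt,(1-v)t)$ is nondecreasing for $v\le\frac12$, and $D\ge0$.

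For $n\ge3$ the density stays log-concave after division by $(XY)^\beta$, since $\sin(\pi x)/x$ is log-concave on $(0,1)$. (The analogous property of one $\mathrm{Sine}_\beta$ gap is credited in Ref. [11] to Ref. [14].) Given $X+Y$, the density of $U$ is thus $[v(1-v)]^\beta$ times a symmetric function that is nondecreasing for $v\le\frac12$. Comparison with the Beta distribution gives

$$\Phi(v)\le C_\beta\,v^{1+\beta},\tag{16}$$

uniformly in $n$. For $n=2$ this bound is immediate.

Seen from a typical level and rescaled, the circular ensemble converges in law to the Palm version of $\mathrm{Sine}_\beta$ [15]. So $D\ge0$ and (16) hold on the line as well. A Poisson process, or a single level on the circle (for which $X=Y=1$), also has $D\ge0$.

*c. Superposition.* Let $\rho_\alpha$ be the fraction of levels in block $\alpha$, and let $g_\alpha(t)$ be the probability that this block avoids a given interval of length $t$. Independence gives the product formula of Ref. [7],

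$$H(x,y)=\sum_\alpha\rho_\alpha H_\alpha(x,y)\prod_{\alpha'\ne\alpha}g_{\alpha'}(x+y).$$

Therefore $D=\sum_\alpha\rho_\alpha D_\alpha\prod_{\alpha'\ne\alpha}g_{\alpha'}\ge0$. By (15) and right-continuity, $\Phi(v)\le v$ for $v<\frac12$. This is the first claim.

We have $0<g_\alpha(t)<1$ for $0<t<1$ on the circle. On the line this holds for all $t>0$, since $\mathrm{Sine}_\beta$ has gaps of every length with positive probability [16]. A repulsive block has $D_\alpha=0$ outside these ranges. By (15) and (16) for that block alone, $\int D_\alpha\,dt/t>0$ when $v_2$ is small. So $\Phi(v)<v$ on a set of positive measure, and (14) is strictly positive.

For $m$ identical blocks, $D=D_1g^{m-1}$. Taking $k$ alternating differences in $m$ replaces this by $D_1g^{m-1}(1-g)^k$. Since (14) and (15) are linear in $v-\Phi(v)$, the same argument gives

$$\sum_{j=0}^k(-1)^j\binom kj\delta_{m+j}>0\qquad(m\ge1,\ k\ge0).$$

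This is the stated monotonicity. ∎

## V. Summary and Discussion

We have classified the mixed Wigner surmises whose repulsion cannot be seen in the gap ratio. Of the coincidences in Ref. [6], the GUE pair remains invisible among any number of free levels, while the GSE pair is invisible only for $N=3$. In both cases the symmetrized repulsion is a power of the variance of the spectrum. It then changes only the overall scale, so higher-order ratios cannot detect it either.

Results 1 and 2 rely on the common Gaussian weight in (1), and we have not treated blocks with different widths or centers. At constant density, Result 3 shows that any repulsive block raises $\langle\tilde r\rangle$ above the Poisson value, whatever the relative densities are. This includes the $2\times$GOE, $2\times$GUE and $2\times$GSE distributions.

Result 1 uses only $P(r)$, whereas Result 2 uses all ratios jointly. Whether $P(r)$ alone distinguishes any two mixtures outside Table I remains open.

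## Appendix A: The singular part of the gap-ratio integral

Here we prove Lemma 1 by an end-point analysis of (3). Since the indices are integers, $W$ is a polynomial in $(u,\xi)$ on the domain of integration. We use that polynomial for complex $u$.

*a. Continuation.* Let $z_1,\dots,z_M$ be the entries of (2) other than $u$, with mean $\zeta$ and variance $V>0$. Then

$$Q=M\big[(u-\zeta)^2+NV\big],$$

$$V-\zeta(1-\zeta)=\frac1M\sum_iz_i(z_i-1)=\frac1M\sum_i\xi_i(1+\xi_i)\ge0.$$

Thus $Q\in(-\infty,0]$ requires $\operatorname{Re}u=\zeta$ and $(\operatorname{Im}u)^2\ge NV\ge N\zeta(1-\zeta)$. For $u$ in the closed ellipse, this forces $\xi=0$, $\zeta=q/M$ and $u\in\{u_q,\bar u_q\}$.

For bounded $u$ and large $|\xi|$ we have $\operatorname{Re}Q\ge c|\xi|^2$. By compactness, every other point of the closed ellipse has a neighborhood on which $Q\notin(-\infty,0]$ and $|Q|\ge c(1+|\xi|)^2$ for all $\xi$. With the principal branch of $Q^{-s}$, the integral $f_q$ converges uniformly there and is holomorphic.

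This proves the first statement. It also shows that only $f_q$ contributes to the limit (9), and only through the region $|\xi|<\delta$, for any fixed $\delta>0$.

*b. Local form.* Put $u=u_q-i\tau$ and $\kappa=2\sqrt{Npq}$. From $\partial Q/\partial x_i=2(Nx_i-\sum_jx_j)$ we find

$$Q=\kappa\tau+A\sum_ia_i+B\sum_jb_j+O(\tau^2+|\xi|^2).$$

Both $A$ and $B$ have positive real part. Hence $\operatorname{Re}Q\ge c(\tau+|\xi|)$ for small $\tau$ and $\delta$.

The term of $W$ from one coloring is the product of three factors:

- the repulsion $\omega_L(a)$ inside the left group, which is positive and homogeneous of degree $L$;
- the repulsion $\omega_R(b)$ inside the right group, which is positive and homogeneous of degree $R$;
- a polynomial that equals $u^{\beta_\mu p_\mu}(1-u)^{\beta_\mu q_\mu}$ at $\xi=0$.

Let $\nu=d-c_q$, so that $\sigma_q=\nu+N-3-s$. Then $W$ and its $\tau$-derivatives are $O(|\xi|^\nu)$. The part $W_\nu$ of degree $\nu$ in $\xi$ comes from the optimal splittings. We have

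$$\partial_\tau^k(WQ^{-s})=\frac{\Gamma(s+k)}{\Gamma(s)}\,W\,(-\partial_\tau Q)^kQ^{-s-k}+O\big(|\xi|^\nu(\tau+|\xi|)^{1-s-k}\big).$$

Now replace $\xi$ by $\tau\xi$ and multiply the integral by $\tau^{k-\sigma_q}$. The integrand is dominated by a constant times $|\xi|^\nu(1+|\xi|)^{-s-k}$, which is integrable because $k>\sigma_q$. The error term tends to zero pointwise. So the limit for $f_q$ is

$$(-\kappa)^k\,\frac{\Gamma(s+k)}{\Gamma(s)}\int W_\nu(u_q,\xi)\Big(\kappa+A\sum_ia_i+B\sum_jb_j\Big)^{-s-k}d\xi.\tag{A1}$$

*c. The amplitude.* Insert $\Gamma(s+k)z^{-s-k}=\int_0^\infty t^{s+k-1}e^{-tz}dt$ into (A1). The resulting integral converges absolutely, and its left and right parts factorize. For a fixed splitting, the sum over colorings of the left group is

$$\sum\int\omega_L(a)\,e^{-tA\sum_i a_i}\,da=p\,(tA)^{1-p-L}\prod_\alpha\ell_\alpha(p_\alpha).\tag{A2}$$

To see this for $tA=1$, order all $p$ variables in $\prod_\alpha\ell_\alpha(p_\alpha)$ and write them as $y,\,y+a_1,\dots,y+a_{p-1}$. The integral over $y$ gives $1/p$. Homogeneity and analytic continuation extend the identity to $\operatorname{Re}(tA)>0$.

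The right group is treated in the same way. The remaining integral is $\int_0^\infty t^{k-\sigma_q-1}e^{-\kappa t}dt$, and we arrive at (9) with

$$C_{q,k}=(-1)^k\,C\,pq\,A^{1-p}B^{1-q}\,\kappa^{\sigma_q}\,\frac{\Gamma(k-\sigma_q)}{\Gamma(s)}\neq0.\qquad∎$$
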